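# Semantics-aware influence maximization beyond 1−1/e under bounded overlap, in nearly linear time

Claude

*Autonomous unpublished manuscript*

**Keywords:** Influence maximization; User semantics; Reverse reachable sets; Approximation ratio

## Abstract

Semantics-aware influence maximization (SIM) asks for $k$ seed users that maximize the expected semantic value of the activated users. Chen, Qu, Ying, Li and Shen solve it under the triggering model with ratio $1-1/e-\varepsilon$, using reverse reachable (RR) sets. Recent algorithms reach the same ratio in time independent of $k$. We improve the ratio within their time bound. An instance has *overlap* at most $K$ if a random RR set $R$ satisfies $\mathbb E|R\cap A|^2\le K\,\mathbb E|R\cap A|$ for every node set $A$. For $K\ge3$, and triggering sets that can be sampled in time linear in the in-degree, we obtain the ratio $1-(1-1/K)^K-\varepsilon$ in nearly linear expected time for fixed $\varepsilon$. We then show that if every node's RR set has expected size at most $\chi$, the overlap is at most $(2\chi-1)^2$ under the independent cascade (IC) model and $2\chi-1$ under the linear threshold (LT) model, for all semantics. In particular, IC networks admit the ratio $1-1/e+\Omega(1/\chi^2)$. The exponent 2 is optimal: assuming the Unique Games Conjecture, a ratio of $1-1/e+O(\log^2\chi/\chi^2)$ is NP-hard to achieve for every large constant $\chi$.

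## 1. Introduction

A marketing campaign rarely values all users equally. Chen et al. [5] model this by giving each user a semantic value and maximizing the expected value of a cascade. Their GRIS-SIM framework samples RR sets and selects seeds greedily. Its main guarantee [5, Theorems 2 and 3] is a $(1-1/e-\varepsilon)$-approximation, with roots best sampled in proportion to their values.

Later work has improved the speed of such algorithms. Seddighin [19] and Zhang [21] removed the factor $k$ from the running time. On $n$ nodes and $m$ edges, Zhang's algorithm takes expected time $O((m+n)\varepsilon^{-3}\log(n/\delta))$, where $\delta$ is the failure probability. The ratio has stayed at $1-1/e$, which is optimal in the worst case [6,10].

In the standard hard instances, however, each target is reached by a large set of users with certainty. Many diffusion processes are much weaker. For example, if the incoming probabilities of each user sum to at most $1/2$, an RR set has at most two nodes on average. This remains true when some users influence millions of others. Three obstacles stand in the way of a better ratio for such networks.

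- **Greedy selection does not benefit.** Take $k$ targets of value 1 and $k$ decoys of value 0. Under LT, let each target choose decoy $j$ with probability $k^{-1}(1-1/k)^{j-1}$. With unfavourable ties, greedy selects the decoys and obtains only a $1-(1-1/k)^k$ fraction of the optimum.
- **RR sets have unbounded size.** Linear programming gives the ratio $1-(1-1/d)^d$ if *every* RR set has at most $d$ nodes [1]. Already on a path with edge probability $1/2$, we have $d=n$.
- **Rare events can carry all the value.** RR sets that are small on average may be very large whenever they contain a useful seed. Section 5 constructs such networks.

We address these obstacles with a fractional selection framework, FRIS-SIM. Write $\rho(t)=1-(1-1/t)^t$. Our contributions are as follows.

- For triggering instances of overlap at most $K$, where $K\ge3$ and triggering sets are sampled in time linear in the in-degree, we achieve the ratio $\rho(\min\{k,K\})-\varepsilon$ within Zhang's time bound (Theorem 2). The algorithm does not need to know $K$. It matches the greedy guarantee on all these instances and exceeds it when $K<k$.
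- Under IC and LT, we bound the overlap by the largest *expected* RR set size $\chi$, with no assumption on degrees, edge probabilities or semantics (Theorem 1). Every constant $\chi$ thus gives a constant improvement over $1-1/e$. In the example with incoming sums at most $1/2$, the ratio is $0.703$ under LT and $0.653$ under IC.
- Assuming the Unique Games Conjecture, we show that for large constant $K$ and $\chi$ the improvement is optimal up to a constant factor in terms of $K$, and up to a factor $O(\log^2\chi)$ in terms of $\chi$ under IC (Theorem 3).

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 presents and analyses the framework. Section 5 studies its optimality, and Section 6 concludes.

## 2. Related work

Kempe et al. [10] formulated influence maximization and applied the greedy guarantee $\rho(k)$ of Nemhauser et al. [16]. The later work relevant here falls into three groups: (1) reverse sampling; (2) relaxation and rounding; and (3) better ratios on restricted networks.

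Reverse sampling was introduced by Borgs et al. [4] and refined by Tang et al. [20], with time $O(k(m+n)\varepsilon^{-2}\log n)$. GRIS-SIM [5] extends it to semantic values. Its stated time bound has an extra factor $C/n$, where $C$ is the total semantic value. Rescaling the values changes this factor without changing the sampling process, so we compare times without it. Guo et al. [8] stop a reverse search when it meets a previously chosen seed. Zhang [21] chooses these seeds at random according to search cost, and determines the sample count from a cost statistic. Our time bound uses both of Zhang's ideas.

Ageev and Sviridenko [1] introduced pipage rounding and proved the ratio $\rho(d)$ for coverage instances of maximum frequency $d$. This is the closest result to ours. Lemma 3 obtains the same ratio from a second-moment condition. Karimi et al. [9] optimize the concave coverage relaxation by stochastic gradient ascent, and Lakhotia and Kempe [14] round a linear program built from RR sets. Both obtain $1-1/e$. We follow this approach, using multiplicative weights [7] as the optimizer.

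Khanna and Lucier [11] show that greedy beats $1-1/e$ by a constant on undirected IC networks. Schoenebeck et al. [18] show that it does not on undirected LT networks. Our results allow directed networks. Theorem 1 is related to the tree-graph inequality of Aizenman and Newman [2], which bounds the second moment of a percolation cluster by $\chi^3$. We need a bound proportional to $\mathbb E|R\cap A|$ for every $A$, however rarely $A$ is reached.

## 3. Preliminaries

### 3.1. Problem definition

Let $G=(V,E)$ be a directed graph with $n$ nodes and $m$ edges. A semantics translation function $\mathcal M:V\to[0,1]$ has total value $C=\sum_v\mathcal M(v)>0$.

In the triggering model, each node $v$ independently draws a set $\mathcal T_v$ of in-neighbours. The edges from $\mathcal T_v$ to $v$ are *live*. A seed set $S$ activates every node that it reaches by live edges, and $I(S)$ is the total value of these nodes. Under IC, edges $(u,v)$ are live independently with probabilities $p_{uv}$. Under LT, $\mathcal T_v=\{u\}$ with probability $p_{uv}$, and $\mathcal T_v$ is empty with the remaining probability.

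We assume that $\mathcal T_v$ can be sampled in time $O(c(v))$, where $c(v)=1+\operatorname{indeg}(v)$. This holds under IC and LT. Arithmetic operations have unit cost.

**Problem Statement.** Given $G$, $\mathcal M$ and $1\le k\le n$, find a set $S$ of $k$ nodes that maximizes $\mathbb E[I(S)]$. The maximum is denoted by $OPT_k$.

**Table 1.** Main notation.

| Notation | Description |
|---|---|
| $R_v$, $R$ | RR set of $v$; RR set of a random root |
| $f(S)$, $\mu$ | $\Pr[R\cap S\ne\emptyset]$; $OPT_k/C$ |
| $K$, $\chi$ | Upper bounds on overlap and susceptibility |
| $x(A)$ | $\sum_{u\in A}x_u$ |
| $\rho(t)$ | $1-(1-1/t)^t$ |

The function $\rho$ is decreasing. Comparing power series gives $t\ln(1-1/t)\le-1+\ln(1-1/(2t))$, so

$$\rho(t)\ge 1-\frac1e+\frac1{2et}.\tag{1}$$

### 3.2. Reverse influence set review

The RR set $R_v$ consists of the nodes that reach $v$ by live edges, including $v$. As in [5, Theorem 3], we let $R$ be the RR set of a root $v$ drawn with probability $\mathcal M(v)/C$. Then $\mathbb E[I(S)]=Cf(S)$.

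**Definition 1 (Overlap and susceptibility).** An instance has *overlap* at most $K$ if

$$\mathbb E|R\cap A|^2\le K\,\mathbb E|R\cap A|\qquad\text{for all }A\subseteq V.$$

It has *susceptibility* at most $\chi$ if $\mathbb E|R_v|\le\chi$ for all $v\in V$.

If $|R|\le d$ always, the overlap is at most $d$. We also use the following standard concentration bound.

**Lemma 1.** *Let $Y_1,\dots,Y_\theta\in[0,1]$ be adapted to a filtration, and let $\bar Y_t$ be the conditional mean of $Y_t$ given the past. For $0<\eta\le1$ and $J>0$, each of the two inequalities*

$$(1-\eta)\sum_t\bar Y_t-J/\eta\ \le\ \sum_tY_t\ \le\ (1+\eta)\sum_t\bar Y_t+J/\eta$$

*fails with probability at most $e^{-J}$.*

**Proof.** Since $e^s\le1+s+s^2$ for $|s|\le1$, the conditional mean of $e^{\pm\eta Y_t}$ is at most $\exp((\pm\eta+\eta^2)\bar Y_t)$. Apply Markov's inequality to the two resulting supermartingales. □

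## 4. FRIS-SIM framework

### 4.1. Overview

For $x\in[0,1]^V$, define

$$L(x)=\mathbb E\min\{1,x(R)\},\qquad F(x)=\mathbb E\Big[1-\prod_{u\in R}(1-x_u)\Big].$$

FRIS-SIM first finds $x$ with $x(V)\le k$ and $L(x)$ at least nearly $\mu$. It then rounds $x$ to a set $S$ with $f(S)$ at least nearly $F(x)$. The ratio is therefore governed by $F(x)/L(x)$. Section 4.2 bounds this quotient by the overlap, Section 4.3 bounds the overlap by the susceptibility, and Section 4.4 gives the algorithm.

### 4.2. Overlap and rounding loss

The quotient approaches $1-1/e$ when a typical relevant RR set collects mass 1 from many tiny coordinates. Bounded overlap limits the mass that tiny coordinates can supply.

Fix $K\ge3$, and put

$$q=(1-1/K)^K\ge\tfrac8{27},\qquad \sigma=\tfrac1{K-1}\le\tfrac12.$$

Define $b$ by $-\ln q=1+\sigma(1-b)$. Since $1<-\ln q<1+\sigma$, we have $0<b<1$.

**Lemma 2.** *For all $0\le y\le z$,*

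$$1-e^{-z-\sigma(z-y)}\ \ge\ (1-q)\min\{1,z\}+\sigma q\,y(1-y/b).\tag{2}$$

**Proof.** If $z>1$, replace $(y,z)$ by $(\min\{y,1\},1)$. The left side does not increase and the right side does not decrease. So assume $z\le1$. For fixed $y$, the left side is concave in $z$ and the right side is affine. It suffices to check $z=1$ and $z=y$.

For $z=1$, put $t=y-b\in[-1,1]$. The left side equals $1-qe^{\sigma t}$, and (2) becomes

$$e^{\sigma t}\le1+\sigma t+\sigma t^2/b.$$

This follows from $e^{\sigma t}\le1+\sigma t+\sigma^2t^2$ and $\sigma\le1/b$.

For $z=y$, the case $y=0$ is trivial. Otherwise we need

$$\frac{1-e^{-y}}y\ge1-q+\sigma q(1-y/b).\tag{3}$$

The left side equals $\int_0^1e^{-sy}ds$, which is convex. It lies above its tangent at 1, namely $1-1/e+(1-2/e)(1-y)$. We compare this tangent with the affine right side of (3) at both endpoints. At $y=1$, the comparison is the case $z=y=1$ proved above. At $y=0$, we have $2-3/e>23/27\ge1-q(1-\sigma)$. □

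**Lemma 3.** *If the overlap is at most $K$, where $K\ge3$, then $F(x)\ge\rho(K)L(x)$ for all $x\in[0,1]^V$.*

**Proof.** Let $a=b/K$. The function $-\ln(1-t)-t$ is convex and nonnegative, and its tangent at $1/K$ is $\sigma(t-a)$. Hence

$$-\ln(1-t)\ge t+\sigma\big(t-\min\{t,a\}\big).$$

Put $h_u=\min\{x_u,a\}$, $y=h(R)$ and $z=x(R)$. Then $\prod_{u\in R}(1-x_u)\le e^{-z-\sigma(z-y)}$, and Lemma 2 gives

$$F(x)\ge\rho(K)L(x)+\sigma q\,\big(\mathbb Ey-\mathbb Ey^2/b\big).$$

It remains to show that the last term is nonnegative. With $A_s=\{u:h_u>s\}$, we have $y=\int_0^a|R\cap A_s|\,ds$. By the Cauchy–Schwarz inequality and Definition 1,

$$\mathbb Ey^2\le a\int_0^a\mathbb E|R\cap A_s|^2ds\le aK\,\mathbb Ey=b\,\mathbb Ey.\qquad\square$$

**Example.** If $R$ is a fixed set of $K$ nodes, each with $x_u=1/K$, then Lemma 3 holds with equality.

### 4.3. Overlap under the IC and LT models

Consider an IC or LT network of susceptibility at most $\chi$. Fix a root and a set $A$, and generate $R$ by depth-first search. A call at $v$ first marks $v$. Under IC, it then reveals the incoming edges of $v$ one at a time, and recurses immediately whenever a live edge leads to an unmarked node. Under LT, it draws $\mathcal T_v$ and recurses on its member if there is one and it is unmarked. The nodes called directly from $v$ are its *children*.

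For $v\in R$, let $\mathcal H_v$ be the history just before the call at $v$. Let $D_v$ be the set marked during that call, including $v$. Define

$$\alpha_v=\mathbf 1[v\in A],\quad Z_v=|D_v\cap A|,\quad \nu_v=\mathbb E\big[|D_v|\mid\mathcal H_v\big],\quad g_v=\mathbb E[Z_v-\alpha_v\mid\mathcal H_v],$$

and let $Z=|R\cap A|$.

The history reveals no incoming edge of an unmarked node. Given $\mathcal H_v$, the set $D_v$ is therefore distributed as the RR set of $v$ after the previously marked nodes are deleted from the live graph. Consequently,

$$1\le\nu_v\le\chi,\qquad 0\le g_v\le\nu_v-1.\tag{4}$$

**Lemma 4.** $\ \mathbb E\sum_{v\in R}g_v^2\le(\chi-1)(2\chi-1)\,\mathbb EZ$.

**Proof.** Let $u$ range over the children of $v$. The tower property gives

$$\nu_v-1=\mathbb E\Big[\sum_u\nu_u\,\Big|\,\mathcal H_v\Big],\qquad g_v=\mathbb E\Big[\sum_u(\alpha_u+g_u)\,\Big|\,\mathcal H_v\Big].$$

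By Cauchy–Schwarz, with $0/0$ read as 0,

$$\frac{g_v^2}{\nu_v-1}\le\mathbb E\Big[\sum_u\frac{(\alpha_u+g_u)^2}{\nu_u}\,\Big|\,\mathcal H_v\Big].$$

Sum over $v\in R$ and take expectations. Each node is a child at most once, so

$$\mathbb E\sum_{v\in R}\frac{g_v^2}{\nu_v-1}\le\mathbb E\sum_{v\in R}\frac{(\alpha_v+g_v)^2}{\nu_v}.$$

Subtracting $\mathbb E\sum_{v\in R}g_v^2/\nu_v$ and using (4), we get

$$\mathbb E\sum_{v\in R}\frac{g_v^2}{\nu_v(\nu_v-1)}\le\mathbb E\sum_{v\in R}\alpha_v\frac{1+2g_v}{\nu_v}\le\Big(2-\frac1\chi\Big)\mathbb EZ.$$

The lemma follows because $\nu_v(\nu_v-1)\le\chi(\chi-1)$. □

**Theorem 1.** *If the susceptibility is at most $\chi$, then for every $\mathcal M$ the overlap is at most $(2\chi-1)^2$ under IC and at most $2\chi-1$ under LT.*

**Proof.** Classify pairs of nodes in $R\cap A$ by their lowest common ancestor in the search tree. This gives

$$Z^2=\sum_{v\in R}\Big(\alpha_v+2\alpha_v(Z_v-\alpha_v)+2\sum_{u\prec u'}Z_uZ_{u'}\Big),$$

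where $u\prec u'$ ranges over pairs of children of $v$ with $u$ called first. By (4), the first two terms contribute at most $(2\chi-1)\mathbb EZ$ in expectation. Under LT, a node has at most one child, so the third term vanishes.

Under IC, consider the moment when the call at a child $u$ returns. The value $Z_u$ is now known. Each node still to be marked in the call at $v$ reaches $v$ through currently unmarked nodes and unrevealed edges. These edges retain their independent distributions. They also form a subgraph of the network that was available when the call at $v$ began. By monotonicity of reachability, the conditional mean of $\sum_{u'\succ u}Z_{u'}$ is at most $g_v$. Therefore

$$\mathbb E\Big[\sum_{u\prec u'}Z_uZ_{u'}\,\Big|\,\mathcal H_v\Big]\le g_v\,\mathbb E\Big[\sum_uZ_u\,\Big|\,\mathcal H_v\Big]=g_v^2.$$

Lemma 4 now yields

$$\mathbb EZ^2\le\big[(2\chi-1)+2(\chi-1)(2\chi-1)\big]\mathbb EZ=(2\chi-1)^2\,\mathbb EZ.$$

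Both bounds hold for every root, so they hold for every root distribution. □

### 4.4. Node selection

Let $W=c(V)=m+n$. Following Zhang [21], define the *score* $X(R)=\min\{1,k\,c(R)/W\}$. All samples in Algorithm 1 are independent.

**Algorithm 1** FRIS-SIM$(G,\mathcal M,k,\varepsilon,\delta)$

**Require:** A SIM instance and $\varepsilon,\delta\in(0,1/2)$.
**Ensure:** A seed set of size $k$.

1. Set $\eta=\varepsilon/11$, $J=k\ln(en/k)+\ln(6/\delta)$ and $r=\lfloor\eta k\rfloor$.
2. Sample scores until their sum reaches $5J/\eta^2$. Let $\theta$ be the number of samples.
3. Draw $r$ nodes independently with probabilities $c(v)/W$. Let $B$ be the set drawn.
4. Set $w_u=1$ for all $u$. For $t=1,\dots,\theta$, put $x^t=kw/w(V)$ and sample an RR set $R^t$. If $R^t\cap B=\emptyset$ and $x^t(R^t)<1$, multiply $w_u$ by $1+\eta$ for every $u\in R^t$.
5. Let $\bar x=\theta^{-1}\sum_tx^t$. Set $x_u=1$ on $B$ and $x_u=\min\{1,(1-\eta)\bar x_u\}$ elsewhere.
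6. Sample $\theta$ new RR sets. Let $\hat f$ and $\hat F$ be the empirical versions of $f$ and $F$.
7. Round $x$ to $S_1$ by Lemma 7. Extend $B$ greedily for $\hat f$ to a set $S_2$ of size $k$.
8. Return the set with the larger $\hat f$, padded to size $k$ if necessary.

Note that $x(V)\le r+(1-\eta)k\le k$. In Lines 4 and 6, a search stops when it is about to expand a node of $B$. The rest of that RR set affects no decision, so the analysis may refer to complete RR sets.

The next lemma is Zhang's argument [21, Section 4]. We repeat it for weighted roots.

**Lemma 5.** *With probability at least $1-e^{-J}$, we have $\theta\mu\ge J/\eta^2$. All sampling takes expected time $O(WJ/(\eta^2(r+1)))$.*

**Proof.** Let $\xi=\mathbb EX(R)$. A set of $k$ cost-weighted draws meets a given $R$ with probability $1-(1-c(R)/W)^k\ge X(R)/2$. Thus $\xi\le2\mu$. Apply Lemma 1 with parameter 1. Except with probability $e^{-J}$, the first $\lfloor J/(\eta^2\mu)\rfloor$ scores sum to at most $4J/\eta^2+J<5J/\eta^2$. This proves the first claim.

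To compute a score, stop before expanding the node that brings the accumulated cost to $W/k$ or more. This takes time $O(X(R)W/k)$, so Line 2 takes time $O(WJ/(\eta^2k))$. Wald's identity gives $\xi\,\mathbb E\theta\le5J/\eta^2+1$.

Now fix a complete search order $v_1,v_2,\dots$ with cumulative costs $s_i$. The stopped search expands $v_i$ only if $B$ misses $v_1,\dots,v_i$. Its expected expansion cost is at most

$$\sum_ic(v_i)\Big(1-\frac{s_i}W\Big)^r\le\int_0^{c(R)}\Big(1-\frac sW\Big)^rds\le\min\Big\{c(R),\frac W{r+1}\Big\}\le\frac{W X(R)}{r+1},$$

where we used $r+1\le k$. The minimum is at least 1, so it also covers drawing the root from an alias table. Finally, $\theta$ is independent of $B$ and of the later samples. Their expected total cost is thus $O(\xi\,\mathbb E\theta\cdot W/(r+1))$. □

**Lemma 6.** *Fix $B$ and $\theta$ with $\theta\mu\ge J/\eta^2$. With probability at least $1-2e^{-J}$, we have $L(x)\ge(1-7\eta)\mu$.*

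**Proof.** Define $\ell(y,R)=1$ if $R$ meets $B$, and $\ell(y,R)=\min\{1,y(R)\}$ otherwise. The function $L_B(y)=\mathbb E\,\ell(y,R)$ is concave.

Let $O$ be an optimal set of size $k$, and let $U$ be the set of rounds with an update. A round $t\in U$ multiplies $w(V)$ by $1+\eta x^t(R^t)/k$. For the final weights, the arithmetic–geometric mean inequality gives

$$\ln(1+\eta)\sum_{t\in U}|O\cap R^t|=\sum_{u\in O}\ln w_u\le k\ln\frac{w(V)}k\le k\ln\frac nk+\eta\sum_{t\in U}x^t(R^t).$$

We have $\ell(x^t,R^t)=1$ outside $U$, and $\ln(1+\eta)\ge\eta(1-\eta)$. Hence

$$\sum_t\ell(x^t,R^t)\ge(1-\eta)\sum_t\mathbf 1[O\cap R^t\ne\emptyset]-J/\eta.$$

Since $J/\eta\le\eta\theta\mu$, Lemma 1 gives, except with probability $2e^{-J}$,

$$\sum_t\mathbf 1[O\cap R^t\ne\emptyset]\ge(1-2\eta)\theta\mu,\qquad \sum_t\ell(x^t,R^t)\le(1+\eta)\sum_tL_B(x^t)+\eta\theta\mu.$$

Combining these with concavity gives $L_B(\bar x)\ge(1-6\eta)\mu$. Line 5 ensures that $L(x)\ge(1-\eta)L_B(\bar x)$. □

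**Lemma 7 (Pipage rounding [1]).** *A set $S_1\supseteq B$ with $|S_1|\le k$ and $\hat f(S_1)\ge\hat F(x)$ can be found in time linear in $n$ and the total size of the stored RR sets.*

**Proof.** Take two fractional coordinates $u,v$. The function $\hat F$ is convex along the direction $e_u-e_v$. Move along this line, in a direction of nonnegative derivative, until one coordinate becomes integral. This preserves $x(V)$ and does not decrease $\hat F$. Repeat, and round up the last fractional coordinate if there is one.

For the time bound, keep one fractional node $u$ as the current node and flag the sets containing it. For each set, store the product of $1-x_{u'}$ over its members $u'\ne u$. Also store the sum of these products over flagged sets, which equals $\theta\,\partial_u\hat F$. For the next fractional node $v$, one scan of the sets containing $v$ computes $\partial_v\hat F$. A second scan records its new value. If $u$ becomes integral, one scan of its sets retires it, and $v$ or another fractional node becomes current, with $v$ preferred if it is still fractional. Each node's list is scanned a constant number of times. □

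These lemmas give the main result.

**Theorem 2.** *Consider a triggering instance as in Section 3.1 with overlap at most $K$, where $K\ge3$. With probability at least $1-\delta$, Algorithm 1 returns a set $S$ with*

$$\mathbb E[I(S)]\ge\big(\rho(\min\{k,K\})-\varepsilon\big)\,OPT_k.$$

*Its expected running time is*

$$O\Big(\frac{m+n}{\varepsilon^2}\,\min\Big\{k,\frac1\varepsilon\Big\}\Big(\ln\frac{en}k+\frac1k\ln\frac1\delta\Big)\Big).$$

**Proof.** Assume the events of Lemmas 5 and 6. Lemma 3 gives $F(x)\ge(\rho(K)-7\eta)\mu$. The sample in Line 6 is fresh, so Lemma 1 gives

$$\hat F(x)\ge(\rho(K)-9\eta)\mu,\qquad \hat f(O)\ge(1-2\eta)\mu,\qquad \hat f(S')\le f(S')+2\eta\mu\ \text{ for all }|S'|\le k.$$

There are at most $(en/k)^k$ sets $S'$. The total failure probability is therefore at most $(5+(en/k)^k)e^{-J}\le\delta$.

Lemma 7 gives $\hat f(S_1)\ge(\rho(K)-9\eta)\mu$. The greedy extension takes $j\ge(1-\eta)k$ steps, so the standard analysis [16] gives

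$$\hat f(S_2)\ge\big(1-(1-1/k)^j\big)\hat f(O)\ge\frac jk\,\rho(k)\hat f(O)\ge(\rho(k)-3\eta)\mu.$$

Hence $f(S)\ge(\max\{\rho(K),\rho(k)\}-11\eta)\mu$, which is the claimed ratio.

For the running time, maintain $w(V)$ and the prefix sums of $1/w(V)$ over the rounds. The contribution of $w_u$ to $\bar x_u$ then needs updating only when $w_u$ changes and once at the end. Greedy coverage takes linear time with integer buckets [21, Lemma 3.5]. All work is thus bounded by $O(W)$ plus the sampling cost. Apply Lemma 5 with $r+1\ge\max\{1,\eta k\}$. □

Combining Theorems 1 and 2 with (1) gives the following.

**Corollary 1.** *Suppose the susceptibility is at most $\chi$, where $\chi\ge2$. For every $\mathcal M$ and $k$, with the probability and time of Theorem 2, Algorithm 1 achieves the ratio*

$$\rho\big((2\chi-1)^2\big)-\varepsilon\ \ge\ 1-\frac1e+\frac1{2e(2\chi-1)^2}-\varepsilon\quad\text{under IC},$$

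$$\rho(2\chi-1)-\varepsilon\ \ge\ 1-\frac1e+\frac1{2e(2\chi-1)}-\varepsilon\quad\text{under LT}.$$

**Example.** Suppose $\sum_up_{uv}\le\beta<1$ for all $v$. In both models, the expected number of live simple paths of length $j$ ending at $v$ is at most $\beta^j$. The susceptibility is then at most $1/(1-\beta)$. Every fixed $\beta<1$ therefore admits a constant ratio above $1-1/e$ in expected time $O((m+n)\log(n/\delta))$. For $\beta=1/2$, we have $\rho(3)>0.703$ under LT and $\rho(9)>0.653$ under IC.

## 5. Optimality evaluation

This section shows that the square in the IC guarantee is necessary. We start from coverage instances of frequency $d$ and simulate them by IC networks of susceptibility only $O(\sqrt d\log d)$.

### 5.1. Settings and known tools

We use the Unique Games Conjecture in its biregular form [12,13]. An instance is a biregular bipartite graph on $P\cup Q$, with a permutation $\pi_{wu}$ of $[s]$ for each edge between $u\in P$ and $w\in Q$. A labeling $\lambda$ satisfies this edge if $\pi_{wu}(\lambda(w))=\lambda(u)$. The conjecture states that for every $\zeta>0$ there is an $s$ for which it is NP-hard to distinguish optimal satisfied fraction at least $1-\zeta$ from at most $\zeta$. A recent preprint [17] presents a proof of the conjecture. We keep it as an explicit hypothesis.

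For $g:\mathbb F_p^s\to[0,1]$, let $\operatorname{Inf}_j^{\le D}(g)$ be the sum of $|\hat g(\alpha)|^2$ over Fourier characters $\alpha$ with $\alpha_j\ne0$ and at most $D$ nonzero entries. These quantities are convex in $g$ and sum to at most $D$.

We use the following theorem of Mossel [15], in the form applied in [3]. Let $\mathcal D$ be a distribution of full support on $\mathbb F_p^d$ with uniform, pairwise independent coordinates. For each $\kappa>0$ there are $\tau,D>0$, independent of $s$, such that

$$\max_j\operatorname{Inf}_j^{\le D}(g)<\tau\quad\Longrightarrow\quad\Big|\mathbb E\prod_{i=1}^dg(x^i)-(\mathbb Eg)^d\Big|\le\kappa.\tag{5}$$

Here the columns $(x_j^1,\dots,x_j^d)$ are independent samples of $\mathcal D$.

The next lemma is a routine adaptation of the pairwise-independence test of Austrin and Mossel [3]. We claim no novelty for it.

**Lemma 8.** *Assume the Unique Games Conjecture, and let $d=p+1$ for a prime $p$. Given a multiset of hyperedges of size at most $d$ and a budget $k$, it is NP-hard to distinguish the following cases:*

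- *Some $k$ vertices meet at least a $1-1/d$ fraction of the hyperedges.*
- *Any $k$ vertices meet at most a $1-1/e+3/d$ fraction.*

**Proof.** For uniform $a,a'\in\mathbb F_p$, the vector $(a,a',a'+a,\dots,a'+(p-1)a)$ has uniform, pairwise independent coordinates and always contains a zero. Obtain $\mathcal D$ by replacing it with a uniform vector with probability $1/(2d)$.

The vertices are the pairs $(w,x)\in Q\times\mathbb F_p^s$, and $k$ is a $1/p$ fraction of their number. To draw a hyperedge, choose a uniform $u\in P$, independent neighbours $w_1,\dots,w_d$, and $x^1,\dots,x^d$ as in (5). Take the vertices $(w_i,x^i\circ\pi_{w_iu})$. The probabilities have a common denominator of polynomial magnitude, so a polynomial-size multiset represents this distribution.

If $\lambda$ satisfies a $1-\zeta$ fraction of the edges, select all $(w,x)$ with $x_{\lambda(w)}=0$. These meet at least a $1-d\zeta-1/(2d)$ fraction of the hyperedges. This suffices when $\zeta\le1/(2d^2)$.

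Now suppose no labeling satisfies more than a $\zeta$ fraction, and let $|S|=k$. Put $g_w(x)=\mathbf 1[(w,x)\notin S]$ and $g_u(x)=\mathbb E_{w\sim u}\,g_w(x\circ\pi_{wu})$. The missed fraction is $\mathbb E_u\mathbb E\prod_ig_u(x^i)$. Take $\tau,D$ from (5) with $\kappa=1/(2d)$.

Suppose more than a $\kappa$ fraction of the nodes $u$ have a coordinate $j$ with $\operatorname{Inf}_j^{\le D}(g_u)\ge\tau$. Label each such $u$ by $j$. By convexity, at least a $\tau/2$ fraction of its neighbours $w$ have low-degree influence at least $\tau/2$ at $\pi_{wu}^{-1}(j)$. Each $w$ has at most $2D/\tau$ such coordinates. Labeling $w$ by a random one satisfies at least a $\kappa\tau^2/(4D)$ fraction of the edges in expectation. This is a contradiction for small $\zeta$.

By (5), biregularity and Jensen's inequality, the missed fraction is therefore at least $(1-1/p)^d-1/d$. Finally, $(1-1/p)^{p+1}\ge(1-2/p)/e\ge1/e-2/d$. □

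### 5.2. Simulating a hyperedge

Our gadget is a slightly supercritical process of bounded width. It usually dies out, which keeps the susceptibility small. When it survives, it reaches almost all of its $d$ terminals.

**Lemma 9.** *For every sufficiently large $d$, there is an acyclic IC network with rational probabilities, a root, and $d$ terminals without incoming edges, such that for some $\pi>0$:*

1. *The root's RR set contains a terminal with probability at most $\pi$.*
2. *It contains any given terminal with probability at least $(1-1/d)\pi$.*
3. *The susceptibility is $O(\sqrt d\log d)$.*

**Proof.** Put

$$\gamma=\frac{\ln d}{\sqrt d},\qquad H=\lceil40\gamma^{-2}\ln d\rceil,\qquad T=\lceil240\gamma^{-1}\ln d\rceil.$$

Layer 0 is the root, layers $1,\dots,T$ have $H$ nodes each, and layer $T+1$ consists of the terminals. Every node of layer $t+1$ has an edge to every node of layer $t$. Its probability is $1-e^{-(1+\gamma)/H}$ for $t<T$ and $1-e^{-\gamma}$ for $t=T$.

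*One step.* Suppose a reverse search reaches $N$ nodes in a layer $t<T$. The number $N'$ reached in the next layer is binomial with mean

$$\varphi(N)=H\big(1-e^{-(1+\gamma)N/H}\big).$$

It is distributed as the number of occupied bins when a Poisson number of balls, with mean $(1+\gamma)N$, is thrown into $H$ bins. Since $N'$ is at most the number of balls, for small $\gamma$ we have

$$\mathbb Ee^{-4\gamma N'}\ge\exp\big(-(1+\gamma)(1-e^{-4\gamma})N\big)\ge e^{-4\gamma N}.\tag{6}$$

Also, $\mathbb Ee^{-\gamma N'}\le\exp(-(1-e^{-\gamma})\varphi(N))$. For real $0\le N\le\gamma H/4$ and small $\gamma$,

$$(1-e^{-\gamma})\varphi(N)\ge\gamma N\Big(1-\frac\gamma2\Big)(1+\gamma)\Big(1-\frac{(1+\gamma)\gamma}8\Big)\ge\gamma N\Big(1+\frac\gamma4\Big).$$

In this range, $\gamma^2N/4\le1$ for large $d$. Since $\varphi$ is increasing and $\gamma^2H/4\ge10\ln d$, we obtain

$$\mathbb Ee^{-\gamma N'}\le\begin{cases}(1-\gamma^2N/8)\,e^{-\gamma N},&N\le\gamma H/4,\\ d^{-10},&N>\gamma H/4.\end{cases}\tag{7}$$

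*Reaching the terminals.* Let $\Psi(N)=e^{-\gamma N}-e^{-4\gamma N}$, so that $0\le\Psi(N)\le3\gamma Ne^{-\gamma N}$. By (6) and (7),

$$\mathbb E\Psi(N')\le(1-\gamma/24)\Psi(N)+d^{-10}.$$

Start at the root, and let $N_t$ be the count after $t$ steps. For large $d$, iteration gives

$$\mathbb E\Psi(N_T)\le(T+1)d^{-10}\le d^{-9},\qquad \mathbb Ee^{-\gamma N_T}\le e^{-\gamma}+d^{-9}.$$

Set $\pi=\Pr[N_T>0]$. Property 1 is immediate, and the second bound gives $\pi\ge\gamma/2$. For $N\ge1$, we have $\Psi(N)\ge\gamma e^{-\gamma N}$. A given terminal is therefore reached with probability

$$\pi-\mathbb E\big[e^{-\gamma N_T}\mathbf 1[N_T>0]\big]\ge\pi-d^{-9}/\gamma>(1-1/d)\pi.$$

*Susceptibility.* Now start at any nonterminal node, so $N_0=1$. By (6), $\mathbb E[1-e^{-4\gamma N_t}]\le4\gamma$ at every step up to layer $T$. The expected number of terminals reached is thus at most $4\gamma d$.

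For the other layers, use $1-e^{-s}\le s-s^2/4$ on $[0,3/2]$ to get

$$\varphi(N)\le(1+\gamma)N-\frac{N^2}{4H}\le(1-\gamma)N+2\gamma\min\{N,8\gamma H\}.$$

Since $\gamma^2H\ge1$, we also have

$$\min\{N,8\gamma H\}\le8\gamma H\min\{1,4\gamma N\}\le16\gamma H(1-e^{-4\gamma N}).$$

Hence $\mathbb EN_{t+1}\le(1-\gamma)\mathbb EN_t+128\gamma^3H$, and by induction $\mathbb EN_t\le128\gamma^2H$. The expected RR set size is at most

$$128(T+1)\gamma^2H+4\gamma d=O(\sqrt d\log d).$$

The network is finite and the inequality for Property 2 is strict. By continuity, the probabilities can be replaced by nearby rationals, with $\pi$ still defined as $\Pr[N_T>0]$. □

### 5.3. Result discussion

**Theorem 3.** *Assume the Unique Games Conjecture. There is an absolute constant $c_0$ such that, for all sufficiently large constants $\chi$ and $K$, it is NP-hard to approximate SIM under IC within*

1. *$1-1/e+c_0\ln^2\chi/\chi^2$ on networks of susceptibility at most $\chi$;*
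2. *$1-1/e+c_0/K$ on instances of overlap at most $K$.*

*Both statements hold for acyclic networks with semantic values in $\{0,1\}$.*

**Proof.** For the first claim, use Bertrand's postulate to choose $d=p+1=\Theta(\chi^2/\ln^2\chi)$ such that the gadget of Lemma 9 has susceptibility at most $\chi$. Take an instance from Lemma 8, and repeat all hyperedges equally often until their number $t$ is at least $kd/\pi$.

Give each hyperedge its own gadget. Identify the terminals with the vertices of the hyperedge, and delete any surplus terminals. Roots have value 1 and all other nodes have value 0. Terminals have no incoming edges, so a reverse search stays within one gadget. The susceptibility is therefore at most $\chi$.

In the first case of Lemma 8, $OPT_k\ge(1-2/d)\pi t$. On the other hand, a nonterminal seed influences at most one root. If the terminals in a seed set meet a fraction $\phi$ of the hyperedges, its value is at most

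$$\phi\pi t+k\le(\phi+1/d)\pi t.$$

In the first case, a $(1-1/e+7/d)$-approximate seed set has value at least $(1-1/e+5/d)\pi t$, so it has $\phi\ge1-1/e+4/d$. This is impossible in the second case, and $\phi$ can be computed in polynomial time.

For the second claim, choose $d=p+1=\Theta(K)$ with $d+1\le K$. Replace each gadget by edges of probability 1 from its terminals to its root. Every RR set then has at most $K$ nodes, and the same argument applies with $\pi=1$. □

The restriction of Corollary 1 to IC and LT cannot simply be dropped. In the last construction, let each root take its whole hyperedge as its triggering set with probability $1/d$, and the empty set otherwise. The susceptibility is at most 2 for every $d$, and the reduction applies with $\pi=1/d$. Thus, under the same conjecture, bounded susceptibility gives no constant improvement for general triggering models unless P = NP.

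## 6. Conclusion

FRIS-SIM raises the guarantee of GRIS-SIM to $1-(1-1/K)^K-\varepsilon$ on triggering instances of overlap at most $K\ge3$, within the budget-independent time bound of [21]. Under IC and LT, the overlap is controlled by the expected size of RR sets, for every choice of semantics. Assuming the Unique Games Conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best polynomial-time improvement over $1-1/e$ under IC lies between $\Omega(1/\chi^2)$ and $O(\log^2\chi/\chi^2)$.

Three limitations remain. First, the improvement vanishes as the susceptibility grows, which can happen when incoming probabilities sum to exactly 1. Second, the IC bounds differ by a factor of $O(\log^2\chi)$, and we do not claim that the LT bound is optimal. Third, the results are theoretical, and we have not evaluated the algorithm experimentally.
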